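# The worst channel of length L, and how far maximally robust linear precoders can be improved

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximally robust linear precoder, in the sense of Manton, turns every unit norm channel of length $L$ into the same white Gaussian channel. It spends at least $L$ samples per symbol, and so needs an SNR of at least $(e^{Lc}-1)/L$ to carry $c$ nats per sample. This paper finds how much of that cost is unavoidable when blocks are long and only the receiver knows the channel. The least SNR guaranteeing $c$ nats per sample is shown to be

$$\frac{\sqrt{L\tau}+O(1)}{4\sqrt\pi\,L}\left(\frac{1+\tau}{1-\tau}\right)^{L},\qquad \tau=\sqrt{1-e^{-c/L}},$$

uniformly in $L$ and $c$. A Chebyshev channel of the second kind is asymptotically the worst as $Lc\to\infty$, and is exactly the worst if channels are normalised by peak gain instead of energy. The minimax value of the normalised determinant of the Cramér–Rao bound is then found, to within absolute constant factors, for every precoder rate $1/L\le r<1$ and blocks of at least a constant times $L^2/(1-r)$ symbols.

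## 1. Introduction

A transmitter which knows only the length $L$ and the energy of a multipath channel must protect its message against every channel fitting that description. Manton [6] showed that a linear precoder can remove the effect of the channel entirely, but only by sending at least $L$ samples per symbol. Such precoders were proposed as a benchmark, on the understanding that any gain in spectral efficiency must be paid for in worst case performance. The size of the payment was left open.

This paper measures it for coded systems, in two ways. The first is the worst case mutual information. At a fixed signal-to-noise ratio (SNR) and for large $L$, maximally robust precoders guarantee about $(\ln L)/L$ nats per sample. The best possible guarantee is shown to be asymptotic to

$$\frac{(\ln L)^2}{4L}.$$

This is one case of the formula in the abstract, which covers all lengths and rates.

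The second is the worst case of $(\det R)^{1/p}$, where $R$ is the Cramér–Rao bound (CRB) matrix for a block of $p$ symbols. For long blocks and precoder rate $1/L\le r<1$, its least possible value is shown to be of order

$$\frac{e^{L\eta(r)}}{\sqrt{rL}},\qquad \eta(r)=\frac{(1+r)\ln(1+r)+(1-r)\ln(1-r)}{r}. \tag{1}$$

The lower bound holds under an average energy constraint, while isometric precoders achieve the upper bound. The criterion used in [6] is the trace of $R$. The lower bound applies to it too, but is not claimed to be sharp for it.

Earlier work bears on these questions as follows. Worst case channels of a given length have been studied for minimum distance [1]. Capacity formulae for a known channel [4] and for a class of channels [8] are classical, but the latter leaves the minimisation over the class to be carried out. Normalisation by peak gain is discussed in [13]. Precoder design for average performance is treated in [7], decision feedback designs for known channels in [14], and random isometric precoders in [2].

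The closest bounds known to the author come from three sources. Manton's precoders are first order optimal as the SNR tends to zero. Mahler's inequality [5] is sharp as the SNR tends to infinity with $L$ fixed. Between these extremes, the sharp Remez inequality of Tikhonov and Yuditskii [12] can be integrated over level sets. For peak power gain $g$ with $1\ll\ln g\ll L$, this gives about $(\ln g)^2/(2\pi L)$ nats, whereas the true value found here is about $(\ln g)^2/(4L)$.

The main tool is Schur's lattice recursion, also known as the nonlinear Fourier transform. Lemma 2 and the bound on peak gain by the sum of the lattice parameters are classical [10,11], and Theorem 5 follows quickly once they are combined. Lattices with constant parameters go back to Geronimus (see [10]), and the resulting filter is Saramäki's window [9]. The principal new steps are the uniform spectral envelope in Lemma 7, which settles the energy normalisation, and the passage to precoders in Theorem 11.

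Section 2 reduces the design problem to a problem about channels. Section 3 solves it under the peak gain normalisation, and Section 4 treats the energy normalisation. Section 5 considers precoders of a prescribed rate. Section 6 compares the results with maximal robustness, and Section 7 summarises.

## 2. Foundations

Logarithms are natural, $*$ denotes Hermitian transpose, and $\langle\cdot\rangle$ is the mean over $\omega\in[-\pi,\pi]$. All constants implied by $O(\cdot)$ are absolute. Throughout, $N=L-1$.

### 2.1. Transmission model

The model is that of [6]. A block of $p$ symbols is multiplied by a precoder $P\in\mathbb C^{n\times p}$, where $n\ge L$, and then by a unitary inverse Fourier matrix. It is sent with a cyclic prefix through a channel $h=[h_0,\dots,h_N]^T\in\mathbb C^L$ with white Gaussian noise of unit variance. The receiver knows $h$. The time and energy taken by the prefix are not counted.

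Put

$$H(z)=\sum_{j=0}^N h_jz^j,\qquad \lambda_h(\omega)=|H(e^{i\omega})|^2 .$$

Let $\Lambda(h)$ be the diagonal matrix holding the values of $|H|^2$ at the $n$th roots of unity. The CRB matrix is

$$R(h)=(P^*\Lambda(h)P)^{-1}.$$

A precoder is maximally robust precisely when $R(h)=I$ for all unit norm $h$. This forces $n\ge pL$, and it can be achieved with $n=pL$ [6, Theorems 7, 10 and 11].

Note that $\langle\lambda_h\rangle=\|h\|^2$ and $\lambda_h\le L\|h\|^2$. Mahler's inequality [5] states that $|h_j|\le\binom Nj\exp\langle\ln|H|\rangle$, and hence

$$\|h\|^2\le\binom{2N}{N}\exp\langle\ln\lambda_h\rangle. \tag{2}$$

### 2.2. Figures of merit

With independent standard complex Gaussian symbols, the mutual information per sample is

$$J(P,h)=\frac1n\ln\det\big(I+P^*\Lambda(h)P\big).$$

The first figure of merit is $J(P)=\min_{\|h\|=1}J(P,h)$. A precoder operates at SNR $\rho$ if $\operatorname{tr}P^*P\le n\rho$. By [8], the maximum of $J(P)$ over such precoders is the compound capacity of the block channel. It therefore limits all codes, linear or not.

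The second figure of merit applies to precoders with $\operatorname{tr}P^*P\le p$. It is

$$f(P)=\sup_{\|h\|=1}\big(\det R(h)\big)^{1/p},$$

with $f(P)=\infty$ if some $P^*\Lambda(h)P$ is singular. The quantity $(\det R)^{1/p}$ is the geometric mean of the error variances of a zero forcing decision feedback receiver with correct past decisions. It is also the factor by which a coded system must raise its power, at high SNR, to match a flat channel.

Taking $h=[1,0,\dots,0]^T$ shows that $f(P)\ge1$. Maximally robust precoders achieve equality.

### 2.3. Reduction to a problem about channels

Define

$$\mathcal I(h)=\langle\ln(1+\lambda_h)\rangle,\qquad C_L(\rho)=\min_{\|h\|^2=\rho}\mathcal I(h).$$

**Theorem 1.** *Let $\operatorname{tr}P^*P\le n\rho$. For any $h$, let $h^\varphi$ be the channel with taps $e^{ij\varphi}h_j$. Then*

$$\min_\varphi J(P,h^\varphi)\le\mathcal I(\sqrt\rho\,h). \tag{3}$$

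*In particular, $J(P)\le C_L(\rho)$. Conversely, $P=\sqrt\rho\,I_n$ satisfies $J(P)\ge C_L(\rho)-(N/n)\ln(1+L\rho)$.*

**Proof.** Let $q_k$ be the diagonal elements of $PP^*$. Hadamard's inequality gives

$$\det(I+P^*\Lambda P)=\det(I+\Lambda^{1/2}PP^*\Lambda^{1/2})\le\prod_k(1+q_k\Lambda_{kk}).$$

Varying $\varphi$ translates the spectrum. The mean of $J(P,h^\varphi)$ over $\varphi$ is thus at most $n^{-1}\sum_k\langle\ln(1+q_k\lambda_h)\rangle$, and (3) follows by concavity.

For the converse, let $\|h\|=1$. The set $\{\lambda_h>y\}$ is the whole circle or a union of at most $N$ open arcs. Writing $|\cdot|$ for normalised measure,

$$\#\{k:\Lambda_{kk}>y\}\ge n\,|\{\lambda_h>y\}|-N. \tag{4}$$

For $a>0$, integrating against $a\,dy/(1+ay)$ over $[0,L]$ gives

$$\sum_k\ln(1+a\Lambda_{kk})\ge n\,\mathcal I(\sqrt a\,h)-N\ln(1+aL). \tag{5}$$

Take $a=\rho$. ∎

Thus $C_L(\rho)$ is the worst case capacity for long blocks. Concavity of the logarithm gives

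$$v\le\frac{Y}{\ln(1+Y)}\ln(1+v),\qquad 0\le v\le Y. \tag{6}$$

With $Y=L\rho$, this yields

$$C_L(\rho)\ge L^{-1}\ln(1+L\rho). \tag{7}$$

A maximally robust precoder scaled to SNR $\rho$ has $J=(p/n)\ln(1+n\rho/p)$. The right side of (7) is therefore exactly the best that such precoders achieve.

The function $C_L$ is continuous, strictly increasing and unbounded. Its inverse,

$$\rho_L(c)=\max\{\|h\|^2:\mathcal I(h)=c\},$$

is the least SNR guaranteeing $c$ nats per sample. From here on, a rate $c>0$ is parametrised by

$$c=2L\ln\cosh t,\qquad \tau=\tanh t=\sqrt{1-e^{-c/L}},\qquad t>0. \tag{8}$$

## 3. Channels as lattices

This section introduces coordinates in which $\mathcal I$ is a sum of $L$ separate terms.

Given $s_0,\dots,s_N\in\mathbb C$, define $t_k\ge0$ by $\sinh t_k=|s_k|$, and put $c_k=\cosh t_k$. Starting from $G_{-1}=1$ and $H_{-1}=0$, let

$$\begin{bmatrix}G_k\\H_k\end{bmatrix}=\begin{bmatrix}c_k&\bar s_k\\ s_k&c_k\end{bmatrix}\begin{bmatrix}G_{k-1}\\ zH_{k-1}\end{bmatrix},\qquad k=0,\dots,N. \tag{9}$$

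The parameters are said to generate the channel with transfer function $H=H_N$.

**Lemma 2.** *Every $h\in\mathbb C^L$ is generated by some parameters. Any parameters generating $h$ satisfy*

$$\mathcal I(h)=2\sum_{k=0}^N\ln\cosh t_k. \tag{10}$$

**Proof.** By (9), $|G_k|^2-|H_k|^2=|G_{k-1}|^2-|zH_{k-1}|^2$. Hence $|G_N|^2-|H_N|^2\ge1$ on the closed unit disc, with equality on the circle. In particular, $G_N$ has no zeros in the disc. Since $G_N(0)=\prod c_k$, Jensen's formula gives (10).

Conversely, let $H$ be given. Spectral factorisation provides a polynomial $G$ of degree at most $N$, with no zeros in the closed disc, such that $G(0)>0$ and $|G|^2=1+|H|^2$ on the circle. By the maximum principle, $|H/G|<1$ on the closed disc. Choose $s_N$ so that $s_N/c_N=H(0)/G(0)$, and set

$$\tilde G=c_NG-\bar s_NH,\qquad \tilde H=(c_NH-s_NG)/z.$$

Then $\tilde H$ is a polynomial of degree less than $N$. Moreover, $\tilde G$ has no zeros in the closed disc, $\tilde G(0)=G(0)/c_N>0$, and $|\tilde G|^2=1+|\tilde H|^2$ on the circle.

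If $N=0$, then $(\tilde G,\tilde H)=(1,0)$. Otherwise, comparing coefficients of $z^N$ in the last identity shows that $\tilde G$ has degree less than $N$. Induction completes the proof. ∎

Each tap is a polynomial in $c_k,s_k,\bar s_k$ with non-negative coefficients. Let $h^+$ be generated by $|s_0|,\dots,|s_N|$. It follows that

$$|h_j|\le h_j^+,\qquad \mathcal I(h^+)=\mathcal I(h),\qquad \sum_jh_j^+=\sinh\sum_kt_k. \tag{11}$$

The last identity holds because, at $z=1$, the recursion for $h^+$ is a product of hyperbolic rotations.

**Definition 3 (Chebyshev channel).** The Chebyshev channel of rate $c$ is the channel generated by $s_0=\dots=s_N=\sinh t$, with $t$ given by (8).

Let $U_j$ denote the Chebyshev polynomials of the second kind, and $\mathcal P_j$ the Legendre polynomials.

**Lemma 4.** *The Chebyshev channel of rate $c$ has $\mathcal I(h)=c$ and*

$$H(e^{i\omega})=e^{iN\omega/2}\,\sinh t\;U_N\big(\cosh t\cos(\omega/2)\big). \tag{12}$$

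*Its energy is*

$$\hat\rho_L(c)=(e^{c/L}-1)\sum_{j=0}^{L-1}\mathcal P_j(2e^{c/L}-1). \tag{13}$$

**Proof.** The first claim is (10). Each step of (9) applies the same matrix $T$. The matrix $z^{-1/2}T$ has determinant one and trace $2x$, where $x=\cosh t\cos(\omega/2)$. By the Cayley–Hamilton theorem,

$$(z^{-1/2}T)^L=U_N(x)z^{-1/2}T-U_{N-1}(x)I.$$

The lower left element gives (12).

Next, $U_N^2=\sum_{j=0}^NU_{2j}$. For small $w$,

$$\sum_{j\ge0}\langle U_{2j}(x)\rangle w^j=\Big\langle\frac{1+w}{(1+w)^2-4x^2w}\Big\rangle=\frac1{\sqrt{1-2w\cosh2t+w^2}}.$$

Thus $\langle U_{2j}(x)\rangle=\mathcal P_j(\cosh2t)$, which gives (13). ∎

**Theorem 5.** *If $h\in\mathbb C^L$ and $\mathcal I(h)=c>0$, then*

$$\max_\omega|H(e^{i\omega})|\le\sum_j|h_j|\le\sinh Lt .$$

*The peak gain equals $\sinh Lt$ if and only if $h$ is the Chebyshev channel, up to a translation of frequency and a constant phase. Consequently, the least value of $\mathcal I$ over channels of length $L$ with $\max\lambda_h=g$ is exactly*

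$$2L\ln\cosh\Big(\frac{\operatorname{arsinh}\sqrt g}{L}\Big).$$

**Proof.** By (10) and the strict convexity of $\ln\cosh$, $\sum t_k\le Lt$, with equality only if every $t_k=t$. The inequalities follow from (11), and the Chebyshev channel attains them.

Suppose the peak gain equals $\sinh Lt$, and translate the peak to $z=1$. Then every $t_k=t$, and all monomials in the expansion of $H(1)$ have the same phase. These include $s_k\prod_{j\ne k}c_j$ for each $k$. Hence the $s_k$ have a common phase, which merely multiplies $H$ by a constant. ∎

**Corollary 6.** *For all $L\ge1$ and $c>0$,*

$$\hat\rho_L(c)\le\rho_L(c)\le\frac{c\,\sinh^2Lt}{2\ln\cosh Lt}.$$

**Proof.** The lower bound is Lemma 4. For the upper bound, apply (6) to $\lambda_h$ with $Y=\sinh^2Lt$, and take means. ∎

## 4. The worst channel of given energy

To bound the energy sharply, the width of the spectral peak must be controlled as well as its height. By (11), it suffices to consider non-negative parameters. The next lemma shows that one envelope serves for all of them.

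**Lemma 7.** *Let $h$ be generated by non-negative parameters, with $\mathcal I(h)=c$. For $|\omega|\le\pi$, put*

$$x=\min\Big\{\frac14,\ \frac{|\tan(\omega/2)|}{\tau}\Big\}.$$

*Then*

$$\lambda_h(\omega)\le\tfrac14(1+4x)\exp\big(2Lt-L\tau(x^2-2x^4)\big). \tag{14}$$

**Proof.** By symmetry and continuity, assume $\theta=\omega/2\in(0,\pi/2)$. Let

$$B(v)=\begin{bmatrix}e^v&0\\0&e^{-v}\end{bmatrix},\qquad \Omega=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},$$

and

$$M=B(t_N)\,\Omega\,B(t_{N-1})\cdots\Omega\,B(t_0).$$

Rewriting (9) in the coordinates $G+H$ and $i(G-H)$ gives

$$[\,G_N+H_N,\ i(G_N-H_N)\,]^T=e^{iN\theta}M\,[1,\ i]^T.$$

Hence the squared Frobenius norm of $M$ is $2+4\lambda_h(\omega)$. Since $\det M=1$, its operator norm satisfies

$$\lambda_h(\omega)=\tfrac14\big(\|M\|-\|M\|^{-1}\big)^2\le\tfrac14\|M\|^2. \tag{15}$$

The product is now estimated in a norm adapted to $\theta$. Define $u$, $q$ and $\nu$ by

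$$\sinh u=x^2\tau=q\tan\theta,\qquad \nu=(1-q^2)^{-1/2}.$$

Then $0<q\le x\le1/4$ and $u\le\tau/16$. Put

$$E=B(u/2)\,\Omega\,B(u/2)=\begin{bmatrix}e^u\cos\theta&-\sin\theta\\ \sin\theta&e^{-u}\cos\theta\end{bmatrix},\qquad Q=\begin{bmatrix}1&-q\\-q&1\end{bmatrix}.$$

Since $\det E=1$, the matrix $E$ preserves the quadratic form $v\mapsto\det[v,\ Ev]$. This form equals $\sin\theta\cdot v^TQv$, so $E$ is an isometry for the norm defined by $Q$.

For real $\delta$, the matrix $Q^{-1}B(\delta)QB(\delta)$ has determinant one and trace $2+4\nu^2\sinh^2\delta$. The $Q$-norm of $B(\delta)$ is therefore $e^{d(\delta)}$, where

$$d(\delta)=\operatorname{arsinh}(\nu\sinh|\delta|)\le|\delta|+(\nu-1)\tanh|\delta|. \tag{16}$$

The inequality is the tangent line bound for the concave function $\operatorname{arsinh}$.

Now

$$M=B(u/2)\,B(t_N-u)\,E\,B(t_{N-1}-u)\cdots E\,B(t_0-u)\,B(u/2),$$

and $Q$ has eigenvalues $1\pm q$. Thus

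$$\|M\|^2\le\frac{1+q}{1-q}\,e^{2u}\exp\Big(2\sum_kd(t_k-u)\Big). \tag{17}$$

Let $\kappa$ be the number of $k$ with $t_k<u$. For those $k$, (16) gives $d(t_k-u)\le\nu u\le2u$. Applying (16) to the remaining terms as well,

$$\sum_kd(t_k-u)\le\sum_kt_k+3u\kappa-Lu+(\nu-1)\sum_k\tanh t_k. \tag{18}$$

Two consequences of the constraint $\sum\ln\cosh t_k=L\ln\cosh t$ are needed. First, $\tanh v=\sqrt{1-e^{-2y}}$ is concave as a function of $y=\ln\cosh v$. Hence $\sum\tanh t_k\le L\tau$.

Second, let

$$b(v)=\int_v^t\Big(1-\frac{\tanh w}{\tau}\Big)dw,\qquad v\ge0.$$

Then $b\ge0$, and the constraint gives $\sum b(t_k)=Lt-\sum t_k$. If $v<u$, then, since $u\le\tau/8$ and $\tau\le t$,

$$b(v)\ge\int_{\tau/8}^{\tau}\Big(1-\frac w\tau\Big)dw=\frac{49}{128}\tau\ge3u.$$

Therefore $\sum t_k+3u\kappa\le Lt$, and (18) is at most $Lt-L\big(u-(\nu-1)\tau\big)$.

Finally, for $x\le1/4$,

$$u\ge x^2\tau(1-x^4/6),\qquad \nu-1\le\tfrac12(x^2+x^4),\qquad \frac{1+x}{1-x}e^{2x^2}\le1+4x.$$

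The first two inequalities give $u-(\nu-1)\tau\ge\tau(x^2/2-x^4)$. The third bounds the factor in front of the exponential in (17). Substitution in (15) proves (14). ∎

**Theorem 8.** *Uniformly for $L\ge1$ and $c>0$,*

$$\rho_L(c)=\frac{\sqrt{L\tau}+O(1)}{4\sqrt\pi\,L}\left(\frac{1+\tau}{1-\tau}\right)^L. \tag{19}$$

*The same formula holds for $\hat\rho_L(c)$.*

**Proof.** Write $m=L\tau$, and note that $e^{2t}=(1+\tau)/(1-\tau)$. Since $\hat\rho_L\le\rho_L$, it suffices to bound $\rho_L$ from above and $\hat\rho_L$ from below.

Let $\mathcal I(h)=c$. By (11), it may be assumed that $h$ has non-negative parameters. On the frequencies where $|\tan(\omega/2)|\le\tau/4$, use $x$ as the variable of integration, noting that $|d\omega|\le2\tau\,|dx|$. By Lemma 7, these frequencies contribute to $\langle\lambda_h\rangle$ at most

$$\frac{\tau e^{2Lt}}{2\pi}\int_0^{1/4}(1+4x)e^{-m(x^2-2x^4)}dx.$$

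The integrand is at most $e^{-mx^2}+(4x+mx^3/2)e^{-7mx^2/8}$. The integral is thus at most $\tfrac12\sqrt{\pi/m}+O(1/m)$, and the contribution is at most

$$\frac{e^{2Lt}}{4\sqrt\pi L}\big(\sqrt m+O(1)\big).$$

On the remaining frequencies, Lemma 7 gives $\lambda_h\le Y:=e^{2Lt-m/20}$. Here $\ln(1+Y)\ge Lt$, while $c=2L\int_0^t\tanh w\,dw\le2Lt\tau$. By (6), these frequencies contribute at most

$$\frac{cY}{\ln(1+Y)}\le2\tau Y=\frac{2me^{-m/20}}{L}\,e^{2Lt}=O(e^{2Lt}/L).$$

This proves the upper bound.

For the lower bound, take the Chebyshev channel, and let $\theta=\omega/2=x\tau$ with $0\le x\le1/2$. Since $\sin\theta<\tau$, there is an $\ell\in(0,t]$ with $\cosh\ell=\cosh t\cos\theta$. By (12),

$$\lambda_h(\omega)=\frac{\sinh^2t}{\sinh^2\ell}\sinh^2L\ell\ge\tfrac14e^{2L\ell}-\tfrac12.$$

Moreover,

$$\tanh^2\ell=\frac{\tau^2-\sin^2\theta}{\cos^2\theta}\ge\tau^2(1-x^2),$$

and

$$(t-\ell)\tanh\ell\le\ln\frac{\cosh t}{\cosh\ell}=-\ln\cos\theta\le\tfrac12x^2\tau^2(1+x^2).$$

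Together these give $t-\ell\le\tfrac12\tau(x^2+2x^4)$. Hence

$$\hat\rho_L(c)\ge\frac{\tau e^{2Lt}}{2\pi}\int_0^{1/2}e^{-m(x^2+2x^4)}dx-\frac{\tau}{2\pi}.$$

The integrand is at least $(1-mx^3)e^{-mx^2}$, and $\int_{1/2}^\infty e^{-mx^2}dx\le1/m$. The integral is therefore at least $\tfrac12\sqrt{\pi/m}-3/(2m)$. Since $\tau\le e^{2Lt}/L$, the lower bound follows. ∎

**Corollary 9.**

1. *The ratio $\rho_L(c)/\hat\rho_L(c)$ tends to one, uniformly in $L$, as $Lc\to0$ and as $Lc\to\infty$.*
2. *For fixed $c>0$, $\ln\rho_L(c)\sim2\sqrt{Lc}$ as $L\to\infty$.*
3. *For fixed $\rho>0$, $C_L(\rho)\sim(\ln L)^2/(4L)$ as $L\to\infty$.*

**Proof.** By (7) and $\ln(1+v)\le v$,

$$c\le\hat\rho_L(c)\le\rho_L(c)\le(e^{Lc}-1)/L.$$

This settles the case $Lc\to0$.

Consider a sequence with $Lc\to\infty$. If $L\tau\to\infty$, Theorem 8 applies. Since $(L\tau)^2\ge\tfrac12\min\{Lc,L^2\}$, the only other case, after passing to a subsequence, is that $L$ is constant and $c\to\infty$. The leading term of (13) is then $\binom{2N}{N}e^c$, which by (2) is an upper bound for $\rho_L(c)$. This proves (1).

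If $c/L\to0$, then $t\sim\tau\sim\sqrt{c/L}$, so (2) follows from (19). For (3), take $c=\alpha(\ln L)^2/(4L)$. Then (19) gives $\rho_L(c)=L^{\sqrt\alpha-1+o(1)}$, which tends to zero if $\alpha<1$ and to infinity if $\alpha>1$. ∎

**Remark.** The Chebyshev channel is not exactly the worst of a given energy in general. At low SNR, $\mathcal I(h)=\|h\|^2-\frac12\langle\lambda_h^2\rangle+\cdots$. For $L=3$, its shape tends to $(1,1,1)$, for which $\langle\lambda_h^2\rangle/\|h\|^4=19/9$. The shape $(\sqrt2,\sqrt3,\sqrt2)$ gives the larger value $15/7$.

## 5. Precoders of a given rate

This section fixes the rate $r=p/n$ and studies $f(P)$. The minimax value turns out to be governed by a Legendre transform of the worst case capacity. For $0<r<1$, define

$$F_L(r)=\frac1r\sup_{h\ne0}\|h\|^2e^{-\mathcal I(h)/r}=\frac1r\sup_{c>0}\rho_L(c)e^{-c/r}. \tag{20}$$

**Lemma 10.** *With $\eta$ as in (1), uniformly for $1/L\le r<1$,*

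$$F_L(r)=\frac{\sqrt{rL}+O(1)}{4\sqrt\pi\,rL}\;e^{L\eta(r)}.$$

**Proof.** Write $\beta=rL$ and $m=L\tau$. Differentiating with respect to $\tau$ verifies that

$$2t-\frac2r\ln\cosh t=\eta(r)-\frac2r\int_r^\tau\frac{v-r}{1-v^2}dv\le\eta(r)-\frac{(\tau-r)^2}{r}.$$

Choosing $\tau=r$ in (20) and applying Theorem 8 gives the lower bound.

For the upper bound, Theorem 8 leaves the factor $(\sqrt m+O(1))e^{-(m-\beta)^2/\beta}$ to be maximised over $m$. Since $\sqrt m\le\sqrt\beta+|m-\beta|/\sqrt\beta$, this factor is at most $\sqrt\beta+O(1)$. ∎

A random isometric precoder is $P=W(W^*W)^{-1/2}$, where $W\in\mathbb C^{n\times p}$ has independent standard complex Gaussian elements.

**Theorem 11.** *Let $L\ge2$, $n\ge L$ and $1/L\le r=p/n<1$.*

1. *Every precoder with $\operatorname{tr}P^*P\le p$ satisfies $f(P)\ge F_L(r)$.*
2. *There is an absolute constant $K$ with the following property. If $0<\varepsilon\le1$ and $p\ge K\varepsilon^{-2}L^2/(1-r)$, then with probability at least $1-e^{-\varepsilon p/16}$, a random isometric precoder satisfies*

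$$f(P)\le e^\varepsilon(1-r)^{-(1-r)/r}F_L(r)\le e^{1+\varepsilon}F_L(r).$$

**Proof.** For the first claim, assume $f(P)<\infty$. Fix a unit norm $h$ and $\rho>0$. The precoder $\sqrt{\rho/r}\,P$ operates at SNR $\rho$. Since $\det(I+X)\ge\det X$ for $X$ positive semidefinite, every $\varphi$ satisfies

$$J\big(\sqrt{\rho/r}\,P,\ h^\varphi\big)\ge r\ln\frac{\rho}{rf(P)}.$$

By (3), $f(P)\ge(\rho/r)\exp(-\mathcal I(\sqrt\rho\,h)/r)$. Taking the supremum over $h$ and $\rho$ proves the claim.

For the second claim, let $e_j(\mu)$ be the $j$th elementary symmetric function of a non-negative vector $\mu\in\mathbb R^n$. The proof bounds the random determinant below in terms of $e_p(\mu)$, and then relates $e_p(\mu)$ to $F_L(r)$ for a finite family of vectors $\mu$.

*The random determinant.* By the Cauchy–Binet formula,

$$\det\big(W^*\operatorname{diag}(\mu)W\big)=\sum_{|S|=p}X_S\prod_{k\in S}\mu_k,$$

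where $X_S$ is the squared modulus of the minor of $W$ on the rows $S$. Each $X_S$ is distributed as a product of independent gamma variables with unit scale and shapes $1,\dots,p$ [3]. Hence $\mathbb EX_S=p!$. By log-convexity of the gamma function,

$$\mathbb E\,(X_S/p!)^{-1/2}=\prod_{j=1}^p\frac{\sqrt j\,\Gamma(j-\frac12)}{\Gamma(j)}\le\sqrt\pi\prod_{j=2}^p\sqrt{\frac j{j-1}}=\sqrt{\pi p}.$$

If $e_p(\mu)>0$, convexity of $v^{-1/2}$ and Markov's inequality now give

$$\Pr\Big\{\det\big(W^*\operatorname{diag}(\mu)W\big)\le e^{-\varepsilon p/4}\,p!\,e_p(\mu)\Big\}\le\sqrt{\pi p}\,e^{-\varepsilon p/8}. \tag{21}$$

Markov's inequality also gives

$$\Pr\Big\{\det(W^*W)\ge e^{\varepsilon p/4}\,p!\binom np\Big\}\le e^{-\varepsilon p/4}. \tag{22}$$

*A finite family.* Put

$$y=L\,(L4^N)^{-4/(1-r)},\qquad A=\frac4{(1-r)y},\qquad \delta=\frac{\varepsilon r}{8A}\le\frac y2.$$

For unit norm $h$, the function $\ln(L/\lambda_h)$ is non-negative. By (2), its mean is at most $\ln(L4^N)$. Thus $|\{\lambda_h\le y\}|\le(1-r)/4$. The hypothesis on $p$ ensures $n-p\ge4N$, so by (4) at least $p+(n-p)/2$ diagonal elements of $\Lambda(h)$ exceed $y$.

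Choose a $\delta/(2L)$-net $\mathcal N$ of the unit sphere of $\mathbb C^L$, with

$$\ln\#\mathcal N\le2L\ln(1+4L/\delta)=O\Big(\frac{L^2}{1-r}+L\ln\frac1\varepsilon\Big). \tag{23}$$

Associate with each $h\in\mathcal N$ the vector $\mu_k=\max\{\Lambda_{kk}(h)-\delta,\,0\}$. Unit norm channels satisfy $|\lambda_h-\lambda_{h'}|\le2L\|h-h'\|$. Every unit norm $h'$ therefore has $\Lambda(h')\succeq\operatorname{diag}(\mu)$ for one of these vectors.

*The symmetric function.* Fix $h\in\mathcal N$ and its vector $\mu$. At least $p+(n-p)/2$ elements of $\mu$ are at least $y/2$, so

$$(p+1)e_{p+1}(\mu)=\sum_{|S|=p}\Big(\prod_{k\in S}\mu_k\Big)\sum_{k\notin S}\mu_k\ge\frac{(n-p)y}{4}\,e_p(\mu)>0.$$

Hence $a=e_p(\mu)/e_{p+1}(\mu)$ satisfies $a\le A$. By Newton's inequalities, the sequence $e_j(\mu)a^j$ is log-concave. Its terms at $j=p$ and $j=p+1$ are equal, so they are the largest. Consequently,

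$$e_p(\mu)\,a^p\ge\frac1{n+1}\prod_k(1+a\mu_k).$$

Using $\ln(1+a\mu_k)\ge\ln(1+a\Lambda_{kk})-A\delta$, then (5), and then (20),

$$\begin{aligned}\ln e_p(\mu)&\ge n\,\mathcal I(\sqrt a\,h)-p\ln a-nA\delta-N\ln(1+AL)-\ln(n+1)\\&\ge-p\ln\big(rF_L(r)\big)-\frac{\varepsilon p}8-O\Big(\frac{L^2}{1-r}+\ln p\Big).\end{aligned}$$

For $K$ large enough, this is at least $-p\ln(rF_L(r))-\varepsilon p/2$.

*Conclusion.* By (23), again for $K$ large enough, the probability that the event in (22) or any of the events in (21) occurs is at most $e^{-\varepsilon p/16}$. Otherwise, since $\binom np\le r^{-p}(1-r)^{-(n-p)}$, every unit norm $h'$ satisfies

$$\det\big(P^*\Lambda(h')P\big)=\frac{\det(W^*\Lambda(h')W)}{\det(W^*W)}\ge e^{-\varepsilon p}(1-r)^{n-p}F_L(r)^{-p}.$$

Taking $p$th roots, and noting that $(1-r)^{-(1-r)/r}\le e$, completes the proof. ∎

**Corollary 12.** *There are absolute constants $k_1,k_2,K>0$ such that the following holds for $L\ge2$, $n\ge L$ and $1/L\le r=p/n<1$. Every precoder with $\operatorname{tr}P^*P\le p$ has*

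$$\sup_{\|h\|=1}\frac{\operatorname{tr}R(h)}p\ \ge\ f(P)\ \ge\ k_1\frac{e^{L\eta(r)}}{\sqrt{rL}}.$$

*If $p\ge KL^2/(1-r)$, some isometric precoder has $f(P)\le k_2e^{L\eta(r)}/\sqrt{rL}$.*

**Proof.** The first inequality is the arithmetic–geometric mean inequality. Lemma 10 and Theorem 11 give the upper bound, and also the lower bound once $rL$ exceeds an absolute constant. For smaller $rL$, use $f(P)\ge1$ and $\eta(r)\le r\ln4$. The latter holds because $\eta(r)/r=1+r^2/6+r^4/15+\cdots$ increases to $\ln4$. ∎

## 6. The cost of maximal robustness

At a fixed information rate, the SNR in decibels needed by a maximally robust precoder grows linearly with $L$. Corollary 9 shows that growth proportional to $\sqrt L$ is both necessary and sufficient.

The difference is already large for moderate lengths. To guarantee one bit per sample with $L=16$, a maximally robust precoder needs 36.1 dB. By Corollary 6, the least possible SNR lies between 11.6 dB and 14.2 dB.

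Corollary 12 describes what happens on crossing the threshold $n=pL$. For $1\le rL\le L^{2/3}$, one has $L\eta(r)=rL+O(1)$, so the minimax loss for long blocks is of order $e^{rL}/\sqrt{rL}$. Each further multiple of the maximally robust rate $1/L$ thus costs a factor of about $e$. At rate one half, the loss grows by 2.27 dB per tap. As $r\to1$, this rises to 6.02 dB per tap, in agreement with Mahler's inequality. Formula (1) therefore interpolates between Manton's theorem and Mahler's.

## 7. Summary

The worst case capacity of channels of length $L$ was found exactly under a peak gain normalisation. Under the energy normalisation of [6], the required SNR was found uniformly in the length and the rate, with an error in decibels that vanishes as $Lc\to\infty$ or $Lc\to0$. For long blocks, the minimax determinant of the CRB was found to within absolute constant factors at every precoder rate from $1/L$ up to, but excluding, one. The exact worst channel of a given energy, and the remaining factor of at most $e$ in Theorem 11, were not determined.
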